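\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LEV}{\mathrm{LEV}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\OD}{\mathrm{OD}}

\begin{document}

\title{To Multiplex or Not to Multiplex: The Worst-Case Cost of Reserving Cloud Instances Level by Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cloud user can plan its reserved instances by slicing its demand curve into unit levels and treating each level as an independent rent-or-buy problem. This gives up multiplexing: a reservation that is idle at one level cannot serve another. We ask how much can be lost, for one type of reservation whose hourly rate is $\alpha<1$ times the on-demand rate. Offline, we show that the best level-by-level plan keeps at least half of the optimal savings and loses at most a fraction $(1-\alpha)/4$ of the all-on-demand bill, and that both constants are tight. It also costs at most $7/4$ times the optimum, which improves the known factor of 2. For $\alpha=0$ the ratio can exceed $1.704$. Online, we analyze the standard break-even rule run on each level, in the worst case over demands, hourly rates and reservation periods. Its competitive ratio is exactly $(3-\alpha)/(1+\alpha)$ for $\alpha\ge1/3$, against $2-\alpha$ with multiplexing. For smaller $\alpha$ we determine the ratio to within 3.5\%, and show that the formula fails once $\alpha<\sqrt5-2$.
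\end{abstract}

\section{Introduction}

Infrastructure-as-a-Service (IaaS) clouds sell the same instance in two ways. A user can pay by the hour, or pay a fee that lowers the hourly rate for a fixed period. For a user who needs one instance at a time, choosing between the two is the Bahncard problem \cite{fleischer}. For a larger user, the obvious approach is to cut the demand curve into horizontal levels and solve one Bahncard problem per level.

Wang, Li, and Liang \cite{wll} call this approach {\em Separate} and reject it, because reservations cannot be {\em multiplexed} across levels. They design a joint algorithm with the optimal deterministic competitive ratio $2-\alpha$, where $\alpha$ is the reserved hourly rate divided by the on-demand rate. In their simulations, Separate pays on average 0.88 of the all-on-demand bill and the joint algorithm pays 0.81. They give no worst-case bound for Separate.

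This leaves a basic question: {\em How much is multiplexing worth?} The best earlier answer we know of is that an offline level-by-level plan costs at most twice the optimum, which follows by aligning reservations to a fixed calendar \cite{meyerson,broker}. We make the following contributions.

We first bound the offline loss in terms of usage (Sec.~\ref{sec:usage}). Without multiplexing, a user keeps at least {\em half} of the optimal savings, and loses at most $(1-\alpha)/4$ of the all-on-demand bill. Neither constant can be improved.

We next show that, however deep the discount, the cost rises by a factor of at most $7/4$ (Sec.~\ref{sec:deep}). This is nearly tight. When reserved usage is free, a demand curve whose bursts grow and shrink by the golden ratio forces a factor above $1.704$.

We then turn to the online algorithm (Sec.~\ref{sec:online}). For $\alpha\ge1/3$, the worst-case competitive ratio of Separate is {\em exactly} $(3-\alpha)/(1+\alpha)$. This range includes the Amazon EC2 prices used in \cite{wll}. The worst case needs only two levels and three bursts of demand. For $\alpha<\sqrt5-2$, golden-ratio demand curves are strictly worse. Below $\alpha=1/3$ we do not obtain the exact ratio, but our bounds differ by less than 3.5\%. Table~\ref{tbl:summary} gives two examples.

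\begin{table}[t]
\centering\footnotesize
\caption{Worst-case cost relative to the joint offline optimum.}
\label{tbl:summary}
\begin{tabular}{|l||c|c|}
\hline
{\bf Strategy} & $\alpha=0$ & $\alpha=0.4875$ (EC2)\\ \hline
Level by level, offline & 1.704--1.75 & 1.179--1.195\\ \hline
Separate, online & 3.408--3.5 & 1.689\\ \hline
Joint deterministic \cite{wll} & 2 & 1.513\\ \hline
\end{tabular}
\end{table}

\section{Reservation With and Without Multiplexing}
\label{sec:model}

We recall the model of \cite{wll}, define the level-by-level strategies, and give an example that is used throughout.

\subsection{The Instance Reservation Problem}

A user needs $d_t\in\{0,1,2,\dots\}$ instances in hour $t=1,\dots,T$, where $\dd\ne0$. An on-demand instance costs $p>0$ per hour. A reservation costs 1 and lasts $\tau$ hours, during which one instance can run at rate $\alpha p$, with $0\le\alpha<1$. Let
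\[
q=(1-\alpha)p,\qquad \lambda=\frac{\alpha}{1-\alpha},\qquad U=q\sum_t d_t .
\]
A plan makes $r_t$ reservations and runs $o_t$ on-demand instances in hour $t$, subject to $o_t+\sum_{t-\tau<i\le t}r_i\ge d_t$. Its cost is
\begin{equation}\label{eq:cost}
C=\sum_t(r_t+qo_t)+\lambda U .
\end{equation}
The last term is the same for all plans. We call the sum the {\em net cost}, and write $J=J(\dd)$ for its minimum. The optimal cost is $C_\OPT=J+\lambda U$, and the all-on-demand bill is $C_\OD=U+\lambda U=U/(1-\alpha)$.

A {\em window} is the set of hours covered by one possible reservation. A vector $y\ge0$ indexed by hours is {\em sparse} if it sums to at most 1 over every window. We write $|y|=\sum_ty_t$. Since windows are intervals, the constraint matrix is totally unimodular, and linear programming duality gives
\begin{equation}\label{eq:dual}
J(\dd)=\max\Big\{\sum_td_ty_t:\ y\text{ sparse},\ y_t\le q\text{ for all }t\Big\}.
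\end{equation}

\subsection{Virtual Users and the Separate Algorithm}

For $k=1,2,\dots$, {\em virtual user} $k$ has demand $d^k_t=1$ if $d_t\ge k$, and $d^k_t=0$ otherwise. It can use only its own reservations. Let LEV be the offline plan in which every virtual user acts optimally. Then
\[
C_\LEV=P+\lambda U,\qquad\text{where } P=\sum_kJ(\dd^k),
\]
and $J\le P\le U$.

In the online algorithm Separate, every virtual user follows the break-even rule. Let $b=\lfloor1/q\rfloor+1$, so that
\[
1-q<q(b-1)\le1<qb .
\]
Call an hour {\em exposed} if the virtual user has demand and no earlier reservation covers that hour. In an exposed hour $t$, it reserves if at least $b$ of the hours $t-\tau+1,\dots,t$ are exposed, and otherwise runs on demand. This is algorithm $A_\beta$ of \cite{wll} on a single level and, up to tie-breaking, the algorithm SUM of \cite{fleischer}. Its total cost is $C_\Sep$.

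We study the two ratios
\[
c_\LEV(\alpha)=\sup_{p,\tau,\dd}\frac{C_\LEV}{C_\OPT},\qquad
c_\Sep(\alpha)=\sup_{p,\tau,\dd}\frac{C_\Sep}{C_\OPT}.
\]

\subsection{A Three-Burst Example}
\label{sec:example}

Let $\tau\ge3b$. The demand consists of three bursts of $b$ hours each. They start at hours $1$, $2b$ and $\tau+b$, and have heights $1$, $2$ and $1$. Thus $U=4qb$, which tends to 4 as $p\to0$.

Reservations made at hours $1$ and $2b$ serve all the demand, so $J\le2$. The second of them serves level 2 first and level 1 later. Without multiplexing, virtual user 2 has net cost at least 1. Virtual user 1 has net cost at least 2, because no window meets both outer bursts. Hence $P\ge3$.

Under Separate, virtual user 1 reserves at hour $b$. This covers the second burst and expires just before the third, at the end of which it reserves again. Virtual user 2 reserves at the end of the second burst. The net cost is $3(1+q(b-1))$, which tends to 6.

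\section{The Offline Loss in Terms of Usage}
\label{sec:usage}

In this section we show that the example is the worst case, both for the share of savings lost and for the loss relative to the all-on-demand bill.

\subsection{An Exchange Lemma}

Given a vector $c\ge0$, call a sparse $g\le c$ {\em maximal under $c$} if every hour with $g_t<c_t$ lies in a window over which $g$ sums to exactly 1. Let $x^+=\max\{x,0\}$, taken coordinatewise.

\begin{lemma}\label{lem:exchange}
If $g$ is maximal under $c$ and $y\le c$ is sparse, then $|y|\le|g|+\frac12|(y-g)^+|$.
\end{lemma}

{\bf Proof:} Cover the hours with $y_t>g_t$ by a minimal collection of windows over which $g$ sums to 1. By minimality, no hour lies in three of them. Over each, $y$ sums to no more than $g$, so $(y-g)^+$ sums to no more than $(g-y)^+$. Hence $|(y-g)^+|\le2|(g-y)^+|$. Now use $|y|=|g|+|(y-g)^+|-|(g-y)^+|$. \qed

\subsection{Half of the Savings, a Quarter of the Bill}

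\begin{proposition}\label{prop:usage}
For all prices and demands,
\begin{equation}\label{eq:usage}
P\le\frac{J+U}2\qquad\text{and}\qquad P\le J+\frac U4 .
\end{equation}
Equivalently,
\begin{align*}
C_\OD-C_\LEV&\ge\tfrac12\,(C_\OD-C_\OPT),\\
C_\LEV-C_\OPT&\le\tfrac{1-\alpha}4\,C_\OD .
\end{align*}
For every $\alpha$, both constants are best possible.
\end{proposition}

{\bf Proof:} Scan the hours in order of nonincreasing demand, giving each the largest value $g_t\le q$ that keeps $g$ sparse. Scan them again in the same order, giving each the largest value $h_t\le q-g_t$ that keeps $h$ sparse. Let $g^k$ and $h^k$ be the restrictions of these vectors to the hours with $d_t\ge k$, and let $c^k=q\dd^k$. By \eqref{eq:dual},
\begin{equation}\label{eq:sums}
\sum_k|g^k|=\sum_td_tg_t\le J,\quad \sum_k|h^k|\le J,\quad\sum_k|c^k|=U .
\end{equation}
The hours with $d_t\ge k$ come first in both scans. Therefore $g^k$ is maximal under $c^k$, and $h^k$ is maximal under $c^k-g^k$.

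By \eqref{eq:dual}, $J(\dd^k)=|y|$ for some sparse $y\le c^k$. The vector $y'=(y-g^k)^+$ is sparse and at most $c^k-g^k$, so Lemma~\ref{lem:exchange} gives
\[
J(\dd^k)\le|g^k|+\tfrac12|y'|\le\tfrac12|g^k|+\tfrac12|c^k| .
\]
Applied to $y'$ and $h^k$, the lemma also gives $|y'|\le|h^k|+\frac12|c^k-g^k-h^k|$. Hence
\[
J(\dd^k)\le\tfrac34|g^k|+\tfrac14|h^k|+\tfrac14|c^k| .
\]
Summing both bounds over $k$ and using \eqref{eq:sums} proves \eqref{eq:usage}. Tightness follows from Sec.~\ref{sec:example}, where $J\le2$, $P\ge3$ and $U\to4$. \qed

The proof uses only that windows are intervals. It therefore also covers a menu with several periods and fees and a common $\alpha$: replace the bound 1 on each window by its fee.

Proposition~\ref{prop:usage} gives the exact offline ratio when the discount is modest. Let $\rho=q\tau$, so that a reservation breaks even when it is used for a fraction $1/\rho$ of its period.

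\begin{corollary}
For fixed prices with $1\le\rho\le2$ and $\tau$ even,
\[
\max_\dd\frac{C_\LEV}{C_\OPT}=1+\frac{\rho-1}{2(1+\lambda\rho)} .
\]
\end{corollary}

{\bf Proof:} Taking $y_t=1/\tau$ in \eqref{eq:dual} shows that $u=U/J\le\rho$. By \eqref{eq:usage}, the ratio is at most $1+(u-1)/(2+2\lambda u)$, which increases with $u$.

For equality, take demands $1,2,1$ on three consecutive stretches of $\tau/2$ hours. Then $J\le2$, $U=2\rho$ and $J(\dd^2)=\rho/2$. Setting $y_t=q$ on the outer stretches and $y_t=(2-\rho)/\tau$ on the middle one gives $J(\dd^1)\ge1+\rho/2$. Thus $P\ge1+\rho$. \qed

\section{The Offline Loss Under Deep Discounts}
\label{sec:deep}

The bounds \eqref{eq:usage} weaken as $U/J$ grows. We now give a bound that does not depend on usage, and show that it is nearly tight.

\subsection{An Upper Bound of $7/4$}

If reservations are numbered in order of purchase, those active in a given hour form an interval, and both ends of this interval advance with time. This suggests the following definition.

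A family of nonempty intervals $(x,x']\subseteq(0,n]$ is {\em monotone} if a member that starts strictly before another never ends after it. For real $k>0$, let $\nu(k)$ be the largest number of pairwise disjoint members of length at least $k$. The {\em value} of the family is
\[
V=\int_0^\infty\nu(k)\,\mathrm dk .
\]

\begin{lemma}\label{lem:main}
Every finite monotone family in $(0,n]$ has value $V\le7n/4$.
\end{lemma}

This is our main technical step. Its proof is in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:74}
For all prices and demands, $P\le\frac74J$. In particular, $C_\LEV\le\frac74C_\OPT$.
\end{proposition}

{\bf Proof:} Suppose an optimal joint plan makes $n$ reservations, $N(t)$ of them by hour $t$. Let $I_t=(N(t-\tau),N(t)]$, whose length $|I_t|$ is the number active in hour $t$. The nonempty $I_t$ form a monotone family.

Let virtual user $k$ reserve whenever $|I_t|\ge k$ and it has no active reservation. These hours are at least $\tau$ apart, so their intervals are disjoint, and there are at most $\nu(k)$ of them. In total at most $\sum_{k\ge1}\nu(k)=V\le7n/4$ reservations are made. In hour $t$, at most $(d_t-|I_t|)^+$ virtual users run on demand, which is no more than in the joint plan. \qed

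Propositions~\ref{prop:usage} and~\ref{prop:74} can be combined into one bound. With $u=U/J\ge1$,
\begin{equation}\label{eq:psi}
\frac PJ\le\psi(u):=\begin{cases}(1+u)/2,&1\le u\le2,\\ 1+u/4,&2\le u\le3,\\ 7/4,&u\ge3 .\end{cases}
\end{equation}

\subsection{Golden-Ratio Lower Bounds}

Conversely, a monotone family can be turned into a demand curve. The next two lemmas are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:realize}
Consider a finite monotone family in $(0,n]$ with integer endpoints, value $V$ and total length $\Lambda$. For every $q\le1$ and all large enough $\tau$, there is a demand curve with $J\le n$, $P\ge V$ and $U=qb\Lambda$, on which Separate has net cost at least $(2-q)V$.
\end{lemma}

Define
\[
\gamma=\frac{9-\sqrt5}4\approx1.6910,\qquad\gamma'=\frac{67-\sqrt5}{38}\approx1.7043 .
\]

\begin{lemma}\label{lem:golden}
For every $\varepsilon>0$ there is a finite monotone family with integer endpoints for which $V\ge(\gamma-\varepsilon)n$ and $\Lambda\le3n$. There is another for which $V\ge(\gamma'-\varepsilon)n$.
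\end{lemma}

\begin{proposition}\label{prop:offline}
For every $\alpha\in[0,1)$,
\[
1+(\gamma-1)\frac{1-\alpha}{1+2\alpha}\le c_\LEV(\alpha)\le1+\frac34\cdot\frac{1-\alpha}{1+2\alpha}.
\]
Moreover, $c_\LEV(0)\ge\gamma'$.
\end{proposition}

{\bf Proof:} By \eqref{eq:psi}, $C_\LEV/C_\OPT\le(\psi(u)+\lambda u)/(1+\lambda u)$. This function is monotone on each piece of $\psi$ and nonincreasing on the last. Its values at $u=1,2,3$ are $1$, $1+\frac{1/2}{1+2\lambda}$ and $1+\frac{3/4}{1+3\lambda}$. The third is the largest, and $\frac1{1+3\lambda}=\frac{1-\alpha}{1+2\alpha}$.

As $p,\varepsilon\to0$, Lemmas~\ref{lem:realize} and~\ref{lem:golden} give the lower bound $(\gamma+3\lambda)/(1+3\lambda)$, and the lower bound $\gamma'$ when $\lambda=0$. \qed

\section{The Online Strategy Separate}
\label{sec:online}

We now add the cost of not knowing the future. The first step is the usual break-even argument, stated for net costs.

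\begin{lemma}\label{lem:sum}
The net cost of Separate is at most $2P$.
\end{lemma}

{\bf Proof:} Fix virtual user $k$. Every window contains at most $b-1$ of its on-demand hours. Setting $y_t=q$ on these hours in \eqref{eq:dual} shows that their net cost is at most $J(\dd^k)$.

Each of its reservations is triggered by $b$ exposed hours, all of which follow the expiry of its previous reservation. No window therefore meets two of these groups. Setting $y_t=1/b\le q$ on all the groups shows that it makes at most $J(\dd^k)$ reservations. \qed

\begin{proposition}\label{prop:online}
For $1/3\le\alpha<1$,
\[
c_\Sep(\alpha)=\frac{3-\alpha}{1+\alpha}.
\]
For $0\le\alpha<1/3$, this expression remains a lower bound, and
\begin{equation}\label{eq:small}
1+(2\gamma-1)\frac{1-\alpha}{1+2\alpha}\le c_\Sep(\alpha)\le1+\frac52\cdot\frac{1-\alpha}{1+2\alpha}.
\end{equation}
Moreover, $c_\Sep(0)\ge2\gamma'$.
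\end{proposition}

{\bf Proof:} By Lemma~\ref{lem:sum} and \eqref{eq:psi},
\[
\frac{C_\Sep}{C_\OPT}\le\frac{2\psi(u)+\lambda u}{1+\lambda u}.
\]
As before, the maximum is at $u=1$, $2$ or $3$, where the values are
\[
1+\frac1{1+\lambda},\qquad1+\frac2{1+2\lambda},\qquad1+\frac{5/2}{1+3\lambda}.
\]
The second equals $(3-\alpha)/(1+\alpha)$ and always exceeds the first. It is at least the third exactly when $\lambda\ge1/2$, that is, when $\alpha\ge1/3$. This proves both upper bounds.

As $p\to0$, the example of Sec.~\ref{sec:example} gives the lower bound $(6+4\lambda)/(2+4\lambda)=(3-\alpha)/(1+\alpha)$. Lemmas~\ref{lem:realize} and~\ref{lem:golden} give $(2\gamma+3\lambda)/(1+3\lambda)$, and $2\gamma'$ when $\lambda=0$. \qed

The two sides of \eqref{eq:small} differ by a factor of at most $7/(4\gamma)<1.035$. The left side exceeds $(3-\alpha)/(1+\alpha)$ exactly when $\alpha<(2\gamma-3)/(5-2\gamma)=\sqrt5-2$. Some restriction on $\alpha$ is thus necessary for the exact formula.

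The worst case does not need extreme prices. The EC2 instance in \cite{wll} has a fee of \$69, hourly rates of \$0.08 and \$0.039, and $\tau=8760$. Here $b=1683$ and $\tau\ge3b$, so the three-burst example applies. The example and the upper bound agree to three decimals, giving a competitive ratio of $1.689$ at these very prices.

Our bounds apply to other per-level rules too. If every virtual user runs a $c$-competitive Bahncard algorithm, the overall ratio is at most $c\cdot c_\LEV(\alpha)$. With the randomized ratio $c=e/(e-1+\alpha)$ of \cite{kkr}, this is below $1.48$ at the EC2 prices. At these prices, randomization without multiplexing therefore gives a better guarantee than the deterministic $2-\alpha$ with it.

\section{Related Work}

The Bahncard problem is due to Fleischer \cite{fleischer}, and its optimal randomized algorithm to Karlin, Kenyon, and Randall \cite{kkr}. Our model, the virtual users and the algorithm Separate all come from \cite{wll}.

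Level-by-level planning has been analyzed by aligning reservations to a fixed calendar, as in Meyerson's interval model for parking permits \cite{meyerson}. Aligned reservations gain nothing from multiplexing, so the levels decouple. Wang, Niu, Li, and Liang \cite{broker} obtain a factor of 2 in this way, and de Lima, San Felice, and Lee \cite{group} use the interval model to reduce multi-unit permit problems to single-unit ones. Alignment itself can double the cost, even on one level, so this method cannot go below 2. We are not aware of an earlier analysis of the loss due to the levels alone.

Our techniques are related to online matching with edge arrivals, with hours arriving in order of decreasing demand. The two greedy passes in Proposition~\ref{prop:usage} follow the Min-Index idea of Buchbinder, Segev, and Tkach \cite{bst}, and Lemma~\ref{lem:exchange} is a fractional form of the classical greedy exchange argument \cite{kh}. The constant $\gamma$ also appears in \cite{bst}, where $1/\gamma$ bounds the competitive ratio on forests of maximum degree three. Pashkovich and Snow \cite{ps} attain that bound for fractional matching in graphs of maximum degree three. The first family in Lemma~\ref{lem:golden} has the conflict structure of the hard instance in \cite{bst}, a path with pendant edges. General demand curves do not have this structure, and the second family shows that they can exceed $\gamma$.

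\section{Concluding Remarks and Future Work}

For one type of reservation, giving up multiplexing offline costs at most half of the savings and at most a factor of $7/4$. Online, it raises the competitive ratio of the break-even rule from $2-\alpha$ to exactly $(3-\alpha)/(1+\alpha)$ when $\alpha\ge1/3$.

Two gaps remain. The offline ratio is known only within the bounds of Proposition~\ref{prop:offline}, which for $\alpha=0$ are $1.704$ and $1.75$. The exact online ratio is open for $\alpha<1/3$. In particular, we do not know whether the three-burst example stays the worst case all the way down to $\alpha=\sqrt5-2$.

\appendices

\section{Proof of Lemma~\ref{lem:main}}
\label{app:main}

Here $|\cdot|$ denotes length or Lebesgue measure. Monotonicity says that no member extends strictly beyond another at both ends. In particular, {\em no member meets three pairwise disjoint members}.

{\bf Tiles.} Scan the members in order of nonincreasing length, keeping each one that is disjoint from those already kept. Call the kept members {\em tiles}, and call a tile {\em senior} to those kept after it. The {\em owner} of a member is the most senior tile that it meets. Every member has an owner and is no longer than its owner.

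For each $k>0$, fix a set $Y_k$ of $\nu(k)$ disjoint members of length at least $k$, chosen to be piecewise constant in $k$. A tile $X$ owns at most two members of $Y_k$, and none if $k>|X|$. Let $E_X$ be the set of $k$ for which it owns two. Then
\begin{equation}\label{eq:V}
V\le\sum_X|X|+\sum_X|E_X| .
\end{equation}

{\bf Blocks and reaches.} Join every two consecutive tiles by an edge $e$ directed from the senior to the junior, and let $\delta_e\ge0$ be the length of the gap between them. The {\em block} of a tile $X$ consists of $X$, the gaps of its incoming edges, and the adjoining end of $(0,n]$ if $X$ is first or last. The blocks partition $(0,n]$. Let $\ell_X$ be the length of the block of $X$.

The {\em reach} $v_e$ of an edge $e=(X,Z)$ is the farthest that a member owned by $X$ extends into the block of $Z$. We need two facts.

(a) A member owned by $X$ lies in the block of $X$, extended by the reaches of its outgoing edges. Indeed, it avoids the senior neighbors of $X$, and by monotonicity it cannot pass the far end of a junior neighbor. Also $v_e\le\ell_Z$ and $v_e\le|X|\le\ell_X$.

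(b) Measure distance in the block of $Z$ from the end next to $X$. Then the far end of every member owned by $Z$ is at distance at least $v_e$. To see this, let $X$ be on the left. A member owned by $Z$ avoids $X$, so it starts strictly after every member owned by $X$, and hence ends no earlier.

{\bf Transfers.} For each edge $e=(X,Z)$ we define a set $R_e$ of levels. If $X$ has no incoming edge, let $R_e=\emptyset$. Otherwise $X$ has exactly one, with reach $v$ say, and we set
\[
\sigma_e=\ell_X-v+\delta_e,\quad a_e=\frac{\sigma_e+v_e}2,\quad R_e=E_X\cap(a_e,v_e].
\]
Let $k\in R_e$. Then $v_e>\sigma_e$, so $k>\sigma_e$. Of the two members of $Y_k$ owned by $X$, consider the one nearer to $Z$. By (b), applied to the other member and the edge entering $X$, it extends at most $\sigma_e$ outside the tile $Z$. As its length is at least $k$, it meets $Z$. So $Z$ cannot own two further members of $Y_k$, and
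\begin{equation}\label{eq:block}
R_e\subseteq(0,v_e]\setminus E_Z .
\end{equation}

Put $w_e=\frac14v_e+\frac12|R_e|$. We claim that every tile $X$ satisfies
\begin{equation}\label{eq:local}
|E_X|+\sum_{e\text{ into }X}w_e\le\frac34\ell_X+\sum_{e\text{ out of }X}\Big(w_e+\frac{\delta_e}4\Big).
\end{equation}
Summing \eqref{eq:local} gives $\sum_X|E_X|\le\frac34n+\frac14\sum_e\delta_e$. Since $\sum_X|X|\le n-\sum_e\delta_e$, the lemma then follows from \eqref{eq:V}. To prove the claim, write $E=E_X$ and $\ell=\ell_X$.

{\em Case 1: No incoming edge.} Every $k\in E$ satisfies $k\le\ell$ and, by (a), $k\le\frac12(\ell+\sum_{\rm out}v_e)$. Averaging the two bounds gives $|E|\le\frac34\ell+\frac14\sum_{\rm out}v_e$, which implies \eqref{eq:local}.

{\em Case 2: One incoming edge.} Let $v,R$ belong to the incoming edge, and $v',\delta',a',R'$ to the outgoing edge. Let $K=(a',v']$. If there is no outgoing edge, take $v'=\delta'=0$ and $R'=K=\emptyset$. In either case $R'=E\cap K$ and
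\[
|K|\ge\tfrac12(v'-\ell+v-\delta').
\]
By (a) and (b), $E\subseteq(0,D]$, where
\[
D=\min\{\tfrac12(\ell+v'),\ \ell-v+v'\}.
\]
Since $v,v'\le\ell$, we have $D\ge v'$, and so $K\subseteq(0,D]$.

Consider the function $\mathbf 1_E+\frac12\mathbf 1_R-\frac12\mathbf 1_{R'}$. By \eqref{eq:block}, it is at most 1 on $(0,D]$, at most $\frac12$ on $K$ and on $(D,v]$, and zero beyond $\max\{D,v\}$. Moreover,
\[
D+\tfrac12(v-D)^+=\max\{D,\tfrac12(v+D)\}\le\tfrac12(\ell+v').
\]
Integrating the function gives
\[
|E|+\tfrac12|R|-\tfrac12|R'|\le\tfrac12(\ell+v')-\tfrac14(v'-\ell+v-\delta'),
\]
which rearranges to \eqref{eq:local}.

{\em Case 3: Two incoming edges, and $E\ne\emptyset$.} Number the edges so that $v_1\ge v_2$. Applying (b) on both sides to two disjoint members owned by $X$ gives $v_1+v_2\le\ell$ and $E\subseteq(0,D]$, where now $D=\min\{\ell/2,\ell-v_1\}\ge v_2$. By \eqref{eq:block},
\[
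|E|+\tfrac12|R_1|+\tfrac12|R_2|\le D+\tfrac12(v_1-D)^+\le\tfrac12\ell .
\]
Adding $\frac14(v_1+v_2)\le\frac14\ell$ proves \eqref{eq:local}.

{\em Case 4: Two incoming edges, and $E=\emptyset$.} Again let $v_1\ge v_2$. We must show that
\begin{equation}\label{eq:valley}
|R_1|+|R_2|\le\tfrac12(3\ell-v_1-v_2).
\end{equation}
Both sets lie in $(v_2/2,v_1]$. If they are disjoint, \eqref{eq:valley} follows from $v_1\le\ell$.

Otherwise, let $k\in R_1\cap R_2$. Each neighbor of $X$ owns a member of $Y_k$ that meets $X$, and these two members extend at most $\sigma_1$ and $\sigma_2$ outside $X$. They are disjoint, so $2k\le\sigma_1+\sigma_2+\ell$. Equivalently,
\[
k\le a_1+a_2+\tfrac12(\ell-v_1-v_2).
\]
Also $k>\max\{a_1,a_2\}$. With $a=\min\{a_1,a_2\}$, we obtain
\[
|R_1\cap R_2|\le a+\tfrac12(\ell-v_1-v_2),\qquad|R_1\cup R_2|\le\ell-a .
\]
The sum of these two bounds is \eqref{eq:valley}. \qed

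\section{Proofs of Lemmas~\ref{lem:realize} and~\ref{lem:golden}}
\label{app:lower}

{\bf Lemma~\ref{lem:realize}:} Roberts \cite{roberts} proved that a finite interval graph with no induced $K_{1,3}$ is the intersection graph of intervals of unit length. Our family has no induced $K_{1,3}$, as no member meets three disjoint members. After a small perturbation, there are thus distinct reals $\theta_I\ge0$ with $|\theta_I-\theta_{I'}|<1$ if $I$ meets $I'$, and $|\theta_I-\theta_{I'}|>1$ otherwise.

For each member $I$, place a burst of height $|I|$ on the $b$ hours starting at $1+\lfloor\tau\theta_I\rfloor$. For large $\tau$ the bursts do not overlap, the bursts of two intersecting members fit in one window, and no window meets the bursts of two disjoint members. Clearly $U=qb\Lambda$.

For each integer $j\in(0,n]$, one reservation covers the bursts of all members containing $j$. The burst of $I$ is then covered $|I|$ times, so $J\le n$. Virtual user $k$ has $\nu(k)$ bursts of which no two meet a common window. Each has net cost at least $\min\{1,qb\}=1$, so $P\ge V$.

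A reservation made in the last hour of a burst covers each later burst either fully or not at all. By induction, a virtual user running Separate reserves in the last hour of each uncovered burst, after $b-1$ on-demand hours. Each such burst has net cost at least $2-q$. The last hour of every one of its bursts is then covered, so virtual user $k$ reserves at least $\nu(k)$ times. \qed

{\bf Lemma~\ref{lem:golden}:} Let $\varphi=(1+\sqrt5)/2$ and $s\in\{1/\varphi,\ 2/\varphi^2\}$. Lay out consecutive {\em cells} of lengths
\[
\underbrace{\dots,\ \varphi^{-2},\ \varphi^{-1}}_{\text{left tail}},\ \underbrace{1,\ \varphi-s}_{\text{center}},\ \underbrace{s,\ s\varphi^{-1},\ s\varphi^{-2},\ \dots}_{\text{right tail}}
\]
The tails have total lengths $\varphi$ and $\varphi^2s$, so $n=\varphi^3+\varphi s$. The members are all cells and all {\em pairs}, that is, unions of two adjacent cells. Their total length is $3n$. Counting outward from the center, the first pairs of the two tails have lengths $1$ and $\varphi s$.

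If $s=2/\varphi^2$, we add four more members: the two halves of the stretch of cells $(\varphi^{-1},1,\varphi-s)$, and the two halves of the stretch $(\varphi-s,s,s\varphi^{-1})$. These halves have lengths $\varphi s\approx1.236$ and $(\varphi+s/\varphi)/2\approx1.045$, and each midpoint lies in the middle cell of its stretch. Every member is thus a whole cell together with part of at most one adjacent cell, so the family is monotone.

The following disjoint members give lower bounds on $\nu$.
\begin{itemize}
\item For $k\le1+\varphi-s$, the central pair gives $\nu(k)\ge1$.
\item For $k\le\varphi$, pairing each central cell with its outer neighbor gives $\nu(k)\ge2$.
\item For $k\le1$, we have $\nu(k)\ge4$. If $s=1/\varphi$, use the central cells and the first pair of each tail. Otherwise use the first left pair, the cell of length 1, and the halves of the second stretch.
\item For $k\le\varphi s$, we have $\nu(k)\ge3$. If $s=1/\varphi$, this follows from the previous item. Otherwise use the halves of the first stretch and the first right pair.
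\item For $k\le s$, use the central cells, every tail cell of length at least $k$, and the next pair in each tail. That pair is either the first of its tail or exactly as long as the cell before it. So $\nu(k)$ is at least 4 plus the number of tail cells of length at least $k$.
\end{itemize}
No tail cell is longer than $s$. Integrating over $k$ gives
\[
V\ge(1+\varphi-s)+\varphi+\varphi s+1+(\varphi+\varphi^2s)=2n-\varphi .
\]
The ratio $2-\varphi/n$ equals $\gamma$ for $s=1/\varphi$, and $\gamma'$ for $s=2/\varphi^2$.

Finally, keep finitely many cells, move all endpoints to nearby rationals in the same order, and scale to integers. This lowers $V/n$ by an arbitrarily small amount. In the first family every point still lies in at most three members, so $\Lambda\le3n$. \qed

\end{document}
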